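# An Examination of the Limits of Divide-and-Conquer Prompting with Checkable Sub-tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer (DaC) prompting lets a large language model solve sub-tasks in parallel, and has been proposed as a remedy for intermediate errors. We show that its advantage can vanish when sub-answers must be *checkable*, meaning that any sub-answers accepted by a checker suffice for a correct result. Our task is to locate a broken cross-reference in a document with $L$ rows of $M$ records. Unchecked DaC and checkable sequential decomposition both solve it with logarithmic recursion depth. However, if every call, including the checker, reads at most $w$ records and launches at most $b$ sub-tasks, a checkable program needs latency $\Omega(\min\{L/w,\,M/(wb)^3\})$, whatever its total number of calls. The first term is tight. For models that read the whole $n$-bit input through constant-depth circuits, such as fixed-precision Transformers, and use $n^{o(1)}$ further tokens per call, an encoded version needs checkable DaC depth $n^{1/2-o(1)}$. Conversely, checkable sequential recursion with short, unique answers can be made parallel with polynomial overhead in depth. In the black-box model, our results separate non-adaptive from adaptive downward self-reduction of total search problems and strictly strengthen the known separation of $\mathsf{EOPL}$ from $\mathsf{UEOPL}$.

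## 1 Introduction

Large language models (LLMs) perform a limited amount of serial computation in each forward pass (Merrill and Sabharwal, 2023). Prompting strategies compensate by spreading a task over many passes. Chain-of-Thought (CoT) writes out intermediate steps. Least-to-Most and Decomposed Prompting solve sub-tasks in order, so that each may use the earlier answers (Zhou et al., 2023; Khot et al., 2023).

Zhang et al. (2024) study a more rigid strategy. Their DaC prompting splits a task into smaller **parallel, homogeneous** sub-tasks and merges the results. They argue that it can express all of $\mathsf{NC}^1$. They recommend it for tasks that are too hard for a single prompt, have many parallel sub-tasks, and suffer from **intermediate errors**.

Isolating sub-tasks does not, however, make their errors detectable. Suppose several assistants search a long document for a flaw. A report of a flaw can be confirmed quickly, while a report that half of the document is clean has to be trusted. One would like a decomposition in which every report can be confirmed. This looks feasible when a flaw is guaranteed to exist and is easy to verify. We therefore ask two research questions:

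1. **RQ1: If a task has a shallow sequential decomposition with checkable answers, does it have a shallow parallel one?**
2. **RQ2: Under what condition can sequential sub-tasks be made parallel without losing checkability?**

We answer RQ1 negatively with a tight lower bound, on a task that unchecked DaC solves easily. For RQ2, we show that short, unique answers suffice. We then apply these results in two cases: **fixed-precision Transformers** and **total search problems**.

## 2 Related Work

### 2.1 Expressive Power of Transformers

Log-precision Transformers of fixed depth lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023). With constant precision and rounding after each operation they lie in $\mathsf{AC}^0$, even at polynomial width (Li et al., 2024). CoT increases their expressive power (Feng et al., 2023; Li et al., 2024).

### 2.2 Prompting Strategies and Self-Reduction

**Recursive and multi-agent prompting.** Yang et al. (2026) prove that recursive models with context $O(S)$ solve every problem in $\mathsf{TIME}(2^{O(S)})$, for $S\ge n$. Rizvi-Martel et al. (2025) give depth and communication bounds for teams of hard-attention agents, and identify multi-hop reasoning as a task with essentially no parallel speed-up. Neither result concerns checkable sub-answers. Our task has an exponential parallel speed-up, which is lost only when checks are required.

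**Downward self-reduction** solves an instance using answers to shorter instances of the same problem. Homogeneous DaC is its non-adaptive form. Harsha et al. (2023a) prove that downward self-reducible problems in $\mathsf{TFNP}$ lie in $\mathsf{PLS}$, and in $\mathsf{UEOPL}$ when solutions are unique. They also give self-reductions for natural $\mathsf{PLS}$-complete problems. To our knowledge, it was not known whether adaptivity is necessary for this.

**Black-box separations.** Our task is End-of-Potential-Line (Fearnley et al., 2020), in the grid form of Göös et al. (2022). The closest earlier lower bound is the theorem of Göös et al. that this task has no efficient decision-tree reduction to its unique version. We prove hardness against a strictly larger class. Hubáček (2026) separates adaptive from non-adaptive access to a collision-finding oracle. Our bound also allows the non-adaptive calls to recurse.

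## 3 Preliminary of Checkable Prompting

A *document* $x$ is an array of records. A *task* assigns each document a nonempty set of solutions. A *call* is a deterministic procedure that receives a string, adaptively looks up at most $w\ge1$ records, and returns a string. We limit neither its computation nor the lengths of its strings. Section 5.1 treats calls that attend to the whole input.

A *program* consists of a solver call $f$, a checker call $c$, a root prompt $q_0$, and a *latency* $T\ge1$. It runs $\mathrm{Solve}(q_0,T)$. The latency is a budget for consecutive solver calls, so parallel sub-tasks share one allowance.

**Algorithm 1: $\mathrm{Solve}(q,t)$**

1. Set the history $h$ to be empty.
2. Call $f(q,h,t)$. If it gives an answer $y$, return $y$.
3. Otherwise it launches a *batch* of prompts $q_1,\dots,q_k$, where $1\le k\le b$, with an integer allowance $1\le t'\le t-2$.
4. Compute all $y_i=\mathrm{Solve}(q_i,t')$ in parallel.
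5. Append the pairs $(q_i,y_i)$ to $h$, set $t\leftarrow t-1-t'$, and go to step 2.

A program is **DaC** if each sub-task launches at most one batch. Then $f$ plays the roles of the decomposition, tackling and merge prompts of Zhang et al. A program is **sequential** if $b=1$.

The *depth* of a program is its recursion depth, with the root at depth 0. A DaC program of depth $D$ has latency $2D+1$, using $t'=t-2$. We leave budgets implicit in our constructions.

Call a triple $(q,h,t)$ a *job*. A job is *reachable on $x$* if it can arise in Algorithm 1 when step 4 may substitute for each $y_i$ any answer that $c(q_i,\cdot)$ accepts on $x$. All structural and resource bounds apply to all reachable jobs.

**Definition 1.** A program is **checkable** if, on every document:

- whenever $f$ returns an answer $y$ at a reachable job $(q,h,t)$, the checker $c(q,y)$ accepts;
- every answer accepted for $q_0$ is a solution.

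Thus an accepted sub-answer cannot spoil the result, however it was produced. This holds automatically for a homogeneous decomposition of a task with a $w$-lookup verifier, provided the merge works for all correct sub-answers. The definition also permits arbitrary auxiliary sub-tasks.

## 4 Main Theoretic Results

We first compare parallel and sequential decomposition, which answers RQ1. We then consider unique answers, which answers RQ2.

### 4.1 Divide-and-Conquer vs. Sequential Decomposition

**Definition 2.** In **Loose End$(L,M)$**, the document has a record for each cell $(i,j)$, with row $0\le i\le L$ and $1\le j\le M$. A record holds two pointers, $\mathrm{prev},\mathrm{next}\in[M]\cup\{\bot\}$. There is a *link* $(i,j)\to(i+1,k)$ when $\mathrm{next}(i,j)=k$ and $\mathrm{prev}(i+1,k)=j$.

A cell is *entered* if it is the start $s=(0,1)$ or has an incoming link. A *loose end* is a cell that is entered and has no outgoing link, or has an outgoing link and is not entered. The task is to find a loose end.

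Following links from $s$ shows that a solution always exists. Three lookups verify one.

**Theorem 4.1.** *Let $L\ge2$. Every checkable program for Loose End$(L,M)$ with at most $w$ lookups per call and at most $b$ sub-tasks per batch has latency*
$$T\ \ge\ \min\left\{\frac{\lfloor L/2\rfloor}{4w},\ \frac{M-1}{28\,w^3b^3}\right\}.$$

**Proof Sketch:** An accepted answer is supported by at most $w$ records. We extend every known path by $2w+1$ steps, so the support of each sub-answer must miss one of these steps. This gap lets us find many alternative accepted answers for each sub-task, and select mutually consistent ones. A whole batch therefore advances only $O(w)$ rows further than one sub-task can. The full proof is in Appendix A.2.

The next proposition shows that the bound is tight and that checkability is its cause.

**Proposition 4.2.** *Loose End$(L,M)$ has:*

- *(a) a checkable sequential program of depth $\lceil\log_2(L+1)\rceil$, with $w=O(1)$ and at most two sub-tasks per task;*
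- *(b) a correct DaC program without checks, of depth $\lceil\log_2((L+1)M)\rceil$, with $w=3$ and $b=2$;*
- *(c) for every $w\ge5$, a checkable DaC program of depth $\lceil(L+1)/(w-4)\rceil$, with $b=1$.*

*Proof.* (a) We use the familiar halving recursion (cf. Harsha et al., 2023a). The prompt $(v,k)$ is launched only for an entered cell $v$. It accepts a loose end, or an entered cell $2^k$ rows after $v$. For $k=0$, return the successor of $v$, or $v$ itself if it has none. For $k>0$, solve $(v,k-1)$. Return the answer $u$ if it is a loose end, and otherwise return the answer to $(u,k-1)$. The root $(s,\lceil\log_2(L+1)\rceil)$ accepts only loose ends.

(b) Halve the set of cells recursively. Each part returns one of its loose ends or reports that it has none.

(c) Prompt $i$ accepts a loose end or an entered cell in row $i(w-4)$. Prompt 0 returns $s$. Prompt $i>0$ launches prompt $i-1$ and tests whether the answer is a loose end. If so, it returns that cell. Otherwise it follows up to $w-4$ links, using at most $w-3$ further lookups, and returns the cell where it stops. The root is prompt $\lceil(L+1)/(w-4)\rceil$. ∎

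For $5\le w\le L$ and $M\ge4Lw^2b^3$, the optimal checkable latency is therefore $\Theta(L/w)$, and it is attained with no parallelism at all. We can now answer **RQ1**:

*No. Checkable DaC can require exponentially greater depth than both checkable sequential decomposition and unchecked DaC.*

### 4.2 Unique vs. Ambiguous Answers

The lower bound uses many different accepted answers to the same sub-task. This feature is necessary.

**Definition 3.** A checkable program is **unambiguous** if one call can turn any two different answers accepted for the same reachable prompt into an answer accepted for $q_0$. This holds vacuously when accepted answers are unique.

**Theorem 4.3.** *Suppose a task has an unambiguous checkable sequential program of depth $D$, with at most $r\ge1$ sub-tasks per task, $\lambda$-bit answers and $w$ lookups per call. Then it has a checkable DaC program of depth at most $D(r\lambda+2)$, with $b=2$ and $O(rw)$ lookups per call.*

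**Proof Sketch:** We branch over all guesses for the sub-answers, one bit at a time. Each branch either finishes the task or returns accepted answers that refute its guess. Unambiguity lets us merge refutations of the prefixes $p0$ and $p1$ into one refutation of $p$. See Appendix A.3.

This answers **RQ2**:

*With short, unambiguous answers, parallel sub-tasks cost only a polynomial overhead in depth, although the number of calls may grow exponentially.*

### 4.3 Limits of DaC

Let **Unique Loose End** be the easier task in which two entered cells in the same row also count as a solution. Let every prompt in Proposition 4.2(a) accept and forward these solutions too. That program is then unambiguous, since two different accepted answers either include a solution or together form one. Hence Theorem 4.3 applies to it.

| Task | Strategy | Checkable | Depth |
|---|---|---|---|
| Loose End | DaC | no | $O(\log N)$ |
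| Loose End | sequential | yes | $O(\log N)$ |
| Loose End | DaC | yes | $\Theta(N)$ |
| Unique Loose End | DaC | yes | $O(\log^2N)$ |

*Table 1: Depths for $L=M=N$, $b\le2$, and a sufficiently large constant $w$.*

A DaC program that shrinks its input by a constant factor at each level has logarithmic depth. In the setting of Table 1, no such program for Loose End is checkable once $N$ is large.

## 5 Case Studies

### 5.1 Case 1: Fixed-Precision Transformers

We now remove the limit on lookups. A **shallow model** sees the entire input $X\in\{0,1\}^n$, followed by at most $W\le n$ tokens from a fixed alphabet. These tokens comprise its prompt, history and generated text. Each next token is computed by a non-uniform AND/OR/NOT circuit of constant depth and polynomial size. A call is one complete generation, so it may use CoT.

Greedily decoded constant-depth, constant-precision Transformers of polynomial width are shallow, in the arithmetic model of Li et al. (2024).

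**Task Setup:** Take $L=M=N=2^\ell-1$ and write each pointer with $\ell$ bits. Encode each bit as the parity of a block of $B=2^{\lceil\sqrt\ell\rceil}$ input bits. The input length is $n=2\ell BN(N+1)=N^{2+o(1)}$.

**Theorem 5.1.** *For the encoded task, every checkable DaC program of depth $D$ with a shallow solver and a shallow checker satisfies*
$$(D+1)\,W^9=\Omega(N).$$
*Shallow models with $W=n^{o(1)}$ can run the programs of Proposition 4.2, with depths $O(\log n)$, $O(\log n)$ and $O(N)$, respectively.*

**Proof Sketch:** One random restriction turns the next-token functions for all possible prompts into shallow decision trees, while leaving a free bit in every block. Theorem 4.1 then applies. See Appendix A.4.

**Results:** With $W=n^{o(1)}$, checkable DaC needs depth $n^{1/2-o(1)}$, and this exponent is optimal for the task. No complexity assumption is used. The case $D=0$ shows that a single such call cannot solve the task, and Proposition 4.2(b) supplies many parallel sub-tasks. So the task has both structural properties for which Zhang et al. recommend DaC.

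### 5.2 Case 2: Total Search Problems

**Task Setup:** The class $\mathsf{TFNP}^{dt}$ contains the tasks whose solutions can be verified with polylogarithmically many lookups. A *reduction* maps a document to one of at most quasipolynomial size. Each new bit, and the decoding of each solution, takes polylogarithmically many lookups. A *Turing reduction* may request solutions to polylogarithmically many such documents adaptively, and must succeed for all valid replies.

The tasks reducible to Loose End and to Unique Loose End form $\mathsf{EOPL}^{dt}$ and $\mathsf{UEOPL}^{dt}$, respectively (Göös et al., 2022, up to constant-lookup changes of convention). Let $\mathsf{DaC}^{dt}$ contain the tasks in $\mathsf{TFNP}^{dt}$ that have checkable DaC programs with polylogarithmic $D$, $w$ and $b$.

**Theorem 5.2.** *We have*
$$\mathsf{UEOPL}^{dt}\subsetneq\mathsf{DaC}^{dt}\qquad\text{and}\qquad\mathsf{EOPL}^{dt}\not\subseteq\mathsf{DaC}^{dt}.$$
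*Moreover, Loose End$(N,N)$ has no Turing reduction to any task in $\mathsf{DaC}^{dt}$.*

The proof is in Appendix A.5.

**Results:** This strictly strengthens the separation $\mathsf{EOPL}^{dt}\not\subseteq\mathsf{UEOPL}^{dt}$.

It also shows that adaptivity is necessary for downward self-reduction. Regard the document as an oracle. Consider a non-adaptive downward self-reduction of a $\mathsf{TFNP}$ problem that is valid for every oracle. On instances of length $\operatorname{polylog}N$, it is a checkable DaC program with polylogarithmic parameters. By Theorem 4.1, such a problem cannot be $\mathsf{EOPL}$-hard under reductions valid for every oracle. In particular, it cannot be $\mathsf{PLS}$-hard or $\mathsf{PPAD}$-hard under such reductions.

## 6 Conclusions

We examined whether the expressive power of DaC prompting survives the requirement that intermediate answers be checkable. For Loose End with sufficiently wide rows, checkable parallel decomposition gains only a constant factor over following links in order. An encoded version gives a polynomial depth lower bound for fixed-precision Transformers with short generations. When a sequential decomposition has short, unambiguous answers, this obstacle disappears.

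## A Appendix

### A.1 Discussions and Limitations

**Scope.** Our bounds are worst-case and concern deterministic solvers and checkers. They do not predict average accuracy on benchmarks. The class separations are black-box.

**Parameters.** Some limit on $b$ is necessary, since one batch with a sub-task for every cell solves Loose End checkably. We do not claim that the powers $(wb)^3$ and $W^9$ are optimal.

**Precision.** Theorem 5.1 does not cover log-precision Transformers. Threshold circuits can decode the parities and solve the task directly.

### A.2 Proof to Theorem 4.1

Growing paths in response to lookups is a standard adversary technique (see Beame et al., 1998). Our use of maximal disjoint families follows the idea of the sunflower lemma (Erdős and Rado, 1960). The new step is to treat all sub-tasks of a batch together, so that their progress does not add up.

**States.** A *state* $\sigma=(E,Z)$ consists of a set $E$ of links between consecutive rows and a set $Z$ of *blank* cells. No two links may share a tail or share a head, and no blank cell may lie on a link. The *cells of $\sigma$* are its blank cells and the cells on its links. Inclusion and union are taken componentwise. Two states are *compatible* if their union is a state.

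Let $x_\sigma$ be the document whose pointers describe the links in $E$ and are otherwise $\bot$. A *tip* is a cell other than $s$ that lies on exactly one link. A cell of $\sigma$ that is not a tip is *fixed*. A fixed cell remains fixed, with the same record, in every state $\tau\supseteq\sigma$.

We say that $\sigma$ *settles* a call if the call reads only fixed cells on $x_\sigma$. It then has the same output on $x_\tau$ for every state $\tau\supseteq\sigma$.

Put $a=\lfloor L/2\rfloor$, and let $P$ be the state consisting of one path from $s$ to row $a$. We use two measures:

- $\operatorname{rad}(\sigma)$ is the largest distance from row $a$ of a cell on a link of $\sigma$ outside $P$, or 0 if there is no such link.
- $\operatorname{load}(\sigma)$ is $|Z|$ plus the number of maximal paths in $E$.

Load is subadditive under unions. Each row contains at most $\operatorname{load}(\sigma)$ cells of $\sigma$.

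**Fixing a cell.** Suppose $\sigma\supseteq P$ has radius less than $a$ and load less than $M$. To fix a cell outside $\sigma$, declare it blank. To fix a tip, link it to an unused cell in the adjacent row on its free side. That row exists because every tip is within $\operatorname{rad}(\sigma)$ of row $a$. It has an unused cell by the load bound.

Each operation raises the radius and load by at most 1. Fixing a tip leaves the load unchanged. By fixing cells just before they are read, we can settle any call while raising each measure by at most $w$.

**Certificates.** A *certificate for $q$* is a state with at most $2w$ links, at most $3w$ cells and load at most $w$, which settles an accepting call $c(q,y)$ for some $y$. Put $G=28w^3b^3$.

**Lemma A.1.** *Let $\sigma\supseteq P$ be a state, and let $J=(q,h,t)$ be reachable on $x_\tau$ for every state $\tau\supseteq\sigma$. Suppose*
$$\operatorname{rad}(\sigma)+4wt<a,\qquad \operatorname{load}(\sigma)+Gt<M.$$
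*Then some certificate $\kappa$ for $q$ is compatible with $\sigma$ and has $\operatorname{rad}(\kappa)\le\operatorname{rad}(\sigma)+4wt$.*

*Proof.* We use induction on $t$. Extend $\sigma$ to a state $\sigma_0$ that settles $f(J)$.

Suppose first that $f$ returns an answer $y$, as it must when $t\le2$. Extend $\sigma_0$ to a state $\sigma_1$ that settles $c(q,y)$. The job $J$ is reachable on $x_{\sigma_1}$, so the checker accepts.

Let $\kappa$ consist of the blank cells that the checker reads and the links of $\sigma_1$ touching cells that it reads. Those cells are fixed in $\kappa$ with the same records. Every maximal path of $\kappa$ contains one of them, so $\kappa$ is a certificate. It lies in $\sigma_1$, so it is compatible with $\sigma$ and has radius at most $\operatorname{rad}(\sigma)+2w$.

Now suppose that $f$ launches $q_1,\dots,q_k$ with allowance $t'$. Put
$$R=\operatorname{rad}(\sigma)+3w+1+4wt',\qquad K=3wb^2.$$
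Relative to a state $\rho$, the *private links* of a certificate are those outside $\rho$. Its *private cells* are the cells on these links. The certificate is *detached from $\rho$* if it is compatible with $\rho$ and none of its private cells lies on a link of $\rho$.

**Step 1: collect alternatives.** Start from $\rho_0=\sigma_0$. For each stage $j=0,\dots,2w$, do the following.

1. For each $i\le k$, choose a longest list $\Lambda_{ij}$ of at most $K$ certificates for $q_i$. Its entries must have radius at most $R$, be detached from $\rho_j$, and have pairwise disjoint sets of private cells. An entry with no private cells may be repeated.
2. Declare blank every cell of a listed certificate that is not on a link of $\rho_j$.
3. Fix every tip of $\rho_j$. Call the resulting state $\rho_{j+1}$.

A stage raises the radius by at most 1 and the load by at most $bK\cdot3w=9w^2b^3$. There are $2w+1\le3w$ stages. Hence $\rho^*=\rho_{2w+1}$ satisfies
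$$\operatorname{rad}(\rho^*)\le\operatorname{rad}(\sigma)+3w+1,\qquad \operatorname{load}(\rho^*)\le\operatorname{load}(\sigma)+G.$$
These bounds also show that every fixing operation was possible.

**Step 2: each sub-task has a full list.** Fix $i$. The job $(q_i,\emptyset,t')$ is reachable on $x_\tau$ for all states $\tau\supseteq\rho^*$. Since $t'\le t-2$, the induction hypothesis applies to it and $\rho^*$. It gives a certificate $\kappa$ for $q_i$ of radius at most $R$ that is compatible with $\rho^*$.

The certificate has at most $2w$ links. So for some stage $j$, it contains none of the links added at that stage. Every cell on a link of $\rho_j$ is fixed in $\rho_{j+1}$ and has no room for another link. By compatibility, a link of $\kappa$ touching such a cell belongs to $\rho_{j+1}$, and therefore to $\rho_j$. Thus $\kappa$ is detached from $\rho_j$.

The private cells of all entries of $\Lambda_{ij}$ are blank in $\rho^*$, so the links of $\kappa$ avoid them. If $\Lambda_{ij}$ had fewer than $K$ entries, we could append $\kappa$. It therefore has exactly $K$ entries.

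**Step 3: choose compatible answers.** For each $i$, take one full list and choose an entry $\kappa_i$ uniformly and independently. Its private links and cells are understood relative to the stage of that list.

For $i\ne i'$, the at most $3w$ cells of $\kappa_{i'}$ meet the private cells of at most $3w$ entries in the list for $i$. So $\kappa_{i'}$ contains a private cell of $\kappa_i$ with probability at most $3w/K=1/b^2$. There are fewer than $b^2$ ordered pairs. Hence some choice avoids all these events, and we fix it.

We claim that $\sigma_1=\sigma_0\cup\kappa_1\cup\dots\cup\kappa_k$ is a state. A violation would involve two items sharing a cell: either two links, or a link and a blank cell. Each $\kappa_i$ is compatible with $\sigma_0$, so the items would come from two different certificates.

By our choice, neither item is a private link. Every non-private link belongs to $\rho^*$. Every blank cell of a chosen certificate is also blank in $\rho^*$: compatibility kept it off the links of its stage, so it was declared blank at that stage. Both items would therefore belong to the state $\rho^*$, a contradiction.

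**Step 4: continue the job.** The state $\sigma_1$ has radius at most $R$ and load at most $\operatorname{load}(\sigma)+w+bw\le\operatorname{load}(\sigma)+G$. It settles both $f(J)$ and the acceptance of an answer to each $q_i$.

Let $h'$ be $h$ with these answers appended. Then $(q,h',t-1-t')$ is reachable on $x_\tau$ for every state $\tau\supseteq\sigma_1$. Also,
$$R+4w(t-1-t')\le\operatorname{rad}(\sigma)+4wt,\qquad G+G(t-1-t')\le Gt.$$
The induction hypothesis gives a certificate for $q$ with the required radius. It is compatible with $\sigma_1$, and hence with $\sigma$. ∎

*Proof of Theorem 4.1.* If the bound fails, then $4wT<a$ and $1+GT<M$. Apply Lemma A.1 to the root job and $P$, which has radius 0 and load 1. We obtain a state $P\cup\kappa$ that settles the acceptance of some answer $y$ for $q_0$. Since $y$ is a solution, it names a cell.

This state has radius less than $a$ and load at most $1+w<M$. We can thus extend it to a state $\tau$ in which $y$ is fixed. The checker still accepts $y$ on $x_\tau$. But a fixed cell is a blank cell other than $s$, or lies on two links, or is $s$ with its outgoing link. None of these is a loose end, which contradicts checkability. ∎

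### A.3 Proof to Theorem 4.3

Call an answer accepted for $q_0$ *final*. Every new sub-task accepts a tagged final answer, and every merge forwards one if it receives one. The root removes the tag. We describe the remaining cases, treating the original budgets as part of the prompts.

Let $q$ be a reachable prompt of the sequential program. A *transcript for $q$* is a string $y_1\cdots y_i$ of $\lambda$-bit blocks, with $0\le i\le r$, in which each block is accepted for the prompt that $f$ launches after the preceding blocks. It is *complete* if $f$ then returns an answer. Both properties can be tested with $O(rw)$ lookups. Every transcript with $r$ blocks is complete.

Two strings *clash* if they differ at a position where both are defined. For each bit string $p$ of length at most $r\lambda$, introduce a sub-task $[q,p]$. It accepts the transcripts for $q$ that are complete or clash with $p$. The original prompts keep their checkers.

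- **Prompt $q$.** If $f$ answers immediately, return that answer. Otherwise launch $[q,p]$ with $p$ empty. Nothing clashes with the empty string, so the reply is complete. Return the answer that $f$ gives on it. The corresponding original job is reachable, so this answer is accepted.

- **Prompt $[q,p]$ with $|p|<r\lambda$.** Launch $[q,p0]$ and $[q,p1]$. If either reply is complete, return it. If the replies clash with each other, their first differing blocks are accepted answers to the same reachable prompt, and unambiguity yields a final answer. Otherwise one reply extends the other. That reply clashes with both $p0$ and $p1$, and hence with $p$. Return it.

- **Prompt $[q,p]$ with $|p|=r\lambda$.** Find the longest prefix $A$ of $p$ that is a transcript. If it is complete, return it. Otherwise $f$ launches some $q'$ after $A$, and the next block of $p$ is rejected for $q'$. Launch $q'$ and receive an accepted answer $y$. Return $Ay$, which clashes with $p$.

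Every sub-task launches at most one batch, of size at most two, and returns an accepted answer. Every call makes $O(rw)$ lookups. Each original level becomes at most $r\lambda+2$ levels. ∎

### A.4 Proof to Theorem 5.1

Combining a parity encoding with a random restriction is a standard technique. A *$p$-random restriction* independently leaves each bit free with probability $p$ and otherwise fixes it uniformly. We use the following consequence of the criticality bound of Harsha et al. (2023b); see also Rossman (2019).

**Fact.** *For all constants $d,e$ there is a constant $C$ such that the following holds for large $n$. Let a Boolean function have an AND/OR/NOT circuit of depth $d$ and size $n^e$. For all $p$ and $k$, its $p$-random restriction has decision-tree depth at least $k$ with probability at most $(p\log^Cn)^k$.*

**Lower bound.** For the solver and the checker, each string $u$ of at most $W$ tokens, and each token $z$, consider the function of $X$ indicating that $z$ is generated after $Xu$. There are $2^{O(W)}$ such functions. Take $p=1/(2\log^Cn)$. By the Fact and a union bound, with probability at least $3/4$ all of them restrict to decision trees of depth $O(W)$.

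Some parity block has no free bit with probability at most $n\exp(-pB)$. This tends to zero, because $B$ grows faster than every power of $\log n$. So we can choose a restriction that makes all the trees shallow and leaves a free bit in every block. Fix further bits until exactly one per block remains free.

Every document now has exactly one encoding consistent with the restriction. Each free bit of that encoding is determined by one record. A token can thus be computed with $O(W)$ lookups, and a whole call with $w=O(W^2)$ lookups. The model writes out its batches, so $b\le W$.

We have obtained a checkable program for Loose End$(N,N)$ of latency $2D+1$. Theorem 4.1 gives $2D+1=\Omega(N/W^9)$.

**Upper bounds.** Take $w=5$ in Proposition 4.2(c). In all three programs, each call receives $O(\log n)$ bits and reads $O(1)$ records. It can be executed with $O(\log n)$ bits of memory by reading $O(\ell B)$ input bits one at a time, keeping an address and a running parity.

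Let the model write the successive memory contents in a fixed-length format, followed by the output. Each token depends on $O(\log n)$ earlier tokens at fixed positions and on at most one input bit that they address. It therefore has a polynomial-size DNF. The total length is $W=O(B\log^2n)=n^{o(1)}$. ∎

### A.5 Proof to Theorem 5.2

**Inclusion.** The class $\mathsf{DaC}^{dt}$ is closed under reductions: answer each lookup through the reduction, and add a root that decodes the solution. It contains Unique Loose End by Section 4.3, and hence contains $\mathsf{UEOPL}^{dt}$.

**Hardness of Loose End.** Suppose Loose End$(N,N)$ had a Turing reduction to a task in $\mathsf{DaC}^{dt}$. Let a root simulate the reduction, launching one batch per request and solving each request with the DaC program. This is a checkable program with polylogarithmic $T$, $w$ and $b$, contradicting Theorem 4.1.

**Strictness.** Take a complete binary tree with $N$ leaves, and write $u0,u1$ for the children of $u$. The document holds a *mark* $\mu(u,\alpha)\in\{0,1\}$ for each node $u$ and $\alpha\in[N]$. It also holds an *entry* $g(u,\alpha,\beta)\in[N]$ for each internal node $u$ and $\alpha,\beta\in[N]$. A solution is any of the following:

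- a leaf $u$ with $\mu(u,1)=0$;
- a value $\alpha$ with $\mu(\mathrm{root},\alpha)=1$;
- a triple $(u,\alpha,\beta)$ with $\mu(u0,\alpha)=\mu(u1,\beta)=1$ and $\mu(u,g(u,\alpha,\beta))=0$.

Let sub-task $u$ accept a solution or a value marked 1 at $u$. A leaf reads $\mu(u,1)$. A merge forwards any solution it receives, and otherwise reads the entry for its children's values and the mark of that entry's value. Each returns an accepted answer, so the task lies in $\mathsf{DaC}^{dt}$.

Suppose it reduces to Unique Loose End with rows $0,\dots,L$, where $\log L=\operatorname{polylog}N$. Modify all decision trees so that reading an entry also reads its three associated marks. For each cell, fix a decision tree that tests whether it is entered, using the trivial tree for $s$. A *witness for row $i$* is the partial assignment along an accepting branch for a cell in that row.

For some $k=\operatorname{polylog}N$, witnesses have at most $k$ records, and the reduction gives two facts. Here "reveal a solution" includes reading the records that verify it.

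1. Given a witness for row $i$, at most $k$ more lookups reveal a solution or a witness for row $i+1$.
2. Given consistent witnesses for two different cells in one row, at most $k$ more lookups reveal a solution.

Call a partial assignment *clean* if it contains the three marks of each of its entries and exhibits no solution. Its *weight* is the number of leaves at or below nodes having a mark 1. Consistent clean assignments have a clean union, and weight is subadditive.

If a clean assignment has size and weight below $N-2$, we can answer any lookup and keep it clean. Give unset marks the value 0, except that $\mu(u,1)=1$ at leaves. For an unset entry at $u$, first set its two child marks by this rule. Then give the entry a value $\gamma$ for which $\mu(u,\gamma)$ is unset, and set that mark to the AND of the child marks. This last mark adds no weight. It cannot be a 1 at the root, because the weight remains below $N$. A lookup thus adds at most four records and at most 2 to the weight.

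Call a witness *light* if it is clean and has weight at most $N/4$. For large $N$, distinct light witnesses for the same row are inconsistent. For the same cell, they are different branches of one tree. For different cells, a consistent union could be extended cleanly through the lookups of fact 2, which is impossible.

We now combine binary search with the witness-querying argument of Blum and Impagliazzo (1987). Build a clean assignment $\sigma$ from the empty one by the rule above. Maintain rows $i<j$ such that $\sigma$ contains a witness for row $i$ and is inconsistent with every light witness for row $j$. Initially $i=0$ and $j=L+1$, a row with no witnesses.

Consider the middle row. While $\sigma$ contains no witness for it but is consistent with a light one, look up all records of such a witness. Suppose $\kappa_1,\dots,\kappa_m$ are chosen in turn. For $l<m$, the witness $\kappa_l$ is inconsistent with $\sigma$ after step $l$, so it differs from $\kappa_m$. The two therefore disagree on some record. Both were consistent with $\sigma$ before step $l$, so that record was first set during step $l$. These are distinct records of $\kappa_m$, which gives $m\le k+1$. When the loop ends, the middle row replaces $i$ or $j$.

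After $O(k^2\log(L+2))$ lookups we have $j=i+1$. Clean assignments exhibit no solution, so by fact 1, $k$ further lookups place a witness for row $j$ inside $\sigma$. This witness is clean and has polylogarithmic weight, so it is light. That contradicts the invariant for row $j$. Hence the tree task is not in $\mathsf{UEOPL}^{dt}$. ∎
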